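\documentclass[11pt,reqno]{amsart}
\usepackage[margin=0.92in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Ab}{\mathbb A}
\newcommand{\Hb}{\mathbb H}
\newcommand{\Wb}{\mathbb W}
\newcommand{\Db}{\mathbb D}
\newcommand{\Om}{\Omega}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bn}{\boldsymbol n}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bc}{\mathbf c}
\newcommand{\fG}{\mathfrak G}
\newcommand{\fs}{\mathfrak s}
\newcommand{\cC}{\mathcal C}
\newcommand{\cZ}{\mathcal Z}
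\newcommand{\reach}{\rightsquigarrow}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\SDiff}{SDiff}

\begin{document}

\title[Controllability of second-grade fluids from the wall]{Approximate controllability of two-dimensional second-grade fluids by two tangential wall tractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which states of a second-grade fluid can be reached by tangential traction on an impermeable Navier-slip wall. For every smooth, bounded, simply connected planar domain, all positive values of the viscosity and the material parameter, and every arc of the wall, we construct two fixed traction profiles on that arc whose amplitudes control the velocity and the flow map simultaneously. In any prescribed time, the velocity can be steered arbitrarily close in $H^{m+3}$ to any target, while the flow map is steered arbitrarily close in $C^{m+1}$ to any smooth diffeomorphism preserving area and orientation. Here $m\geq0$, and the initial and target velocities are $H^{m+3}$ fields of arbitrary size satisfying the homogeneous slip condition. The fluid may carry a passive scalar or an active scalar of class $H^{m+1}$. In particular, the wall can mix the scalar to any accuracy and leave the fluid almost at rest. No bound on the amplitudes is asserted, and exact controllability fails already in the passive case. The proof converts Lie brackets of wall-driven flows into localized sources of generalized vorticity by means of a polynomial identity for planar Hamiltonian vector fields.
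\end{abstract}

\maketitle

\section{Introduction}

An incompressible flow in a closed vessel rearranges a nondiffusive scalar according to
\begin{equation}\label{eq:flow}
\theta(t)=\theta_0\circ X(t)^{-1},\qquad \partial_tX=\bu(t,X),\qquad X(0)=\mathrm{id}.
\end{equation}
A stirring protocol on $[0,T]$ therefore has two outcomes: the rearrangement $X(T)$, and the motion $\bu(T)$ that it leaves behind. Optimal mixing measures the first through a negative Sobolev norm of $\theta(T)$. For Newtonian fluids driven by tangential wall traction, this optimization problem was studied by Hu \cite{Hu2018} and by Hu and Wu \cite{HuWu}. Kinra \cite{Kinra} recently treated the second-grade system
\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
\partial_t\theta+\bu\cdot\nabla\theta&=0&&\text{in }(0,T)\times\Om,\\
\partial_t\Upsilon_\alpha(\bu)-\nu\Delta\bu+\curl\Upsilon_\alpha(\bu)\times\bu+\nabla p&=\xi\theta e_2&&\text{in }(0,T)\times\Om,\\
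\diver\bu&=0&&\text{in }(0,T)\times\Om,\\
\bu\cdot\bn=0,\qquad[2\nu\bn\cdot\Db(\bu)+\beta\bu]\cdot\tau&=g&&\text{on }(0,T)\times\Gamma,\\
\theta(0)=\theta_0,\qquad\bu(0)&=\bu_0&&\text{in }\Om.
\end{aligned}
\right.
\end{equation}
Here $\Upsilon_\alpha(\bu)=\bu-\alpha\Delta\bu$, $\Db(\bu)$ is the symmetric gradient, $\alpha,\nu>0$, $\beta\geq0$, and the scalar $g$ is the tangential traction. The scalar $\theta$ is passive for $\xi=0$ and active for $\xi=1$. The uncontrolled fluid with slip conditions was analysed in \cite{BusuiocRatiu}. In \cite{Kinra}, optimal controls are shown to exist within a bounded set of tractions and to satisfy a first-order condition.

We ask which pairs $(\bu(T),X(T))$ the wall can produce when the size of the traction is not restricted. One might expect rather few. The generalized vorticity $q=\curl\Upsilon_\alpha(\bu)$ satisfies
\begin{equation}\label{eq:q}
\partial_tq+\bu\cdot\nabla q=\mu(\curl\bu-q)+\xi\partial_1\theta,\qquad\mu:=\nu/\alpha .
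\end{equation}
This is a transport equation without inflow, so the wall can neither inject $q$ nor diffuse it into the fluid. The wall acts only through an elliptic lifting, which is real analytic inside $\Om$ and has zero generalized vorticity. We show that the reachable pairs are nevertheless dense, even for tractions of the form
\begin{equation}\label{eq:two}
g(t,x)=a_1(t)g_1(x)+a_2(t)g_2(x)
\end{equation}
with two suitable fixed profiles on an arbitrarily short arc.

The closest controllability theorem for second-grade fluids known to us is that of Ngo and Raugel \cite{NgoRaugel}. They prove approximate controllability of the velocity on the two-dimensional torus by a finite-dimensional body force, following the method of Agrachev and Sarychev \cite{AS}. We know of no earlier boundary controllability theorem for this model. For linear pseudo-parabolic equations, which share the operator $\partial_t(1-\alpha\Delta)$, the failure of null controllability from a fixed region is proved in \cite{ChavesSouza}.

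Much more is known for Newtonian fluids. The global results of Coron \cite{Coron} and of Coron, Marbach and Sueur \cite{CMS} allow fluid to cross the controlled boundary. Huang, Liu, Zhang and Zhuo \cite{HLZZ} have obtained global exact controllability of the three-dimensional Navier--Stokes equations by a boundary velocity of prescribed, possibly tangential, direction. Their control is a function of both time and position, and their proof uses viscous boundary layers and parabolic smoothing, which \eqref{eq:q} lacks. Finite-dimensional localized body forces on the torus are treated in \cite{Localized}. On the Lagrangian side, Nersesyan \cite{Nersesyan} controls the velocity and the flow map together on the torus by a body force, and Glass and Horsin \cite{GlassHorsin} move material sets by boundary-controlled Stokes flows. When the velocity fields may be prescribed without a momentum equation, see \cite{AK} for controllability of volume-preserving maps and \cite{Hu2026} for mixing by two steady fields.

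Our argument uses the familiar scheme of fast controls and saturation \cite{AS,GHM}. Under a fast traction, the only term on the right of \eqref{eq:q} that survives is $\mu\curl\bu$. Each particle records the vorticity that it meets, so a cycle of wall motions can return the particles almost to their places and still change $q$. The main difficulty is to localize this change. The usual duality proof of Runge approximation is unavailable, since a tangential control gives only three of the four Cauchy data of the adjoint stream function. We use instead an algebraic identity that produces multiplication operators from Lie derivatives. The idea of recovering functions from a Lie algebra of vector fields by alternating polynomials is due to Razmyslov \cite{RazBook}. The alternating products of five and six planar vector fields were computed by Dzhumadil'daev \cite{Dzh}. We need the product of seven, acting on symmetric tensors; the count of derivatives involved is the one behind the Gel'fand--Kalinin--Fuks class \cite{GKF}.

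For a smooth, bounded, simply connected $\Om$, and for initial and target velocities satisfying the homogeneous slip condition, we obtain the following results.
\begin{itemize}
\item On every arc there are two profiles for which \eqref{eq:state}, \eqref{eq:two} is globally approximately controllable in any time, simultaneously in the velocity and the flow map, in norms of any order up to the wall (Theorem~\ref{thm:main}). The profiles are constructed; we do not claim that every pair works.
\item The scalar can be mixed to any accuracy while the terminal velocity is approximately prescribed. This identifies the limit of the optimal values in \cite{Kinra} for a passive scalar without enstrophy reward, as the penalty vanishes and the budget grows. For an active $H^1$ scalar, suitable amplitudes make the solution global (Corollary~\ref{cor:mix}).
\item In the passive case, no traction brings a velocity in $H^3\setminus H^4$ exactly to rest (Proposition~\ref{prop:exact}).
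\end{itemize}

Section~\ref{sec:form} gives the setting and the precise statements. Section~\ref{sec:fast} treats well-posedness and the limits of fast controls. The algebraic localization is proved in Section~\ref{sec:alg}, and the two profiles are constructed in Section~\ref{sec:prof}. Section~\ref{sec:proof} completes the proofs.

\section{Mathematical formulation}\label{sec:form}

Throughout, $\Om\subset\R^2$ is bounded and simply connected, and $\Gamma=\partial\Om$ is of class $C^\infty$. The constants $\alpha,\nu>0$ and $\beta\geq0$ and a nonempty open arc $\Gamma_0\subsetneq\Gamma$ are fixed. We write $\bn$ for the outward normal, $\tau=(-n_2,n_1)$, and $\kappa$ for the curvature.

\subsection{Function spaces}
For an integer $m\geq0$, set
\[
\Wb_m:=\{\bu\in H^{m+3}(\Om):\ \diver\bu=0,\ \ \bu\cdot\bn=0\text{ and }[2\nu\bn\cdot\Db(\bu)+\beta\bu]\cdot\tau=0\text{ on }\Gamma\}.
\]
The space $\Wb_0$ is denoted by $\widetilde{\Wb}$ in \cite{Kinra}. Let $\SDiff$ be the group of smooth diffeomorphisms of $\Ob$ with Jacobian determinant $1$, and let $\SDiff_m$ be its closure in the group of $C^{m+1}$ diffeomorphisms. We use the notation
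\[
\nabla^\perp=(-\partial_2,\partial_1),\qquad\{\psi,f\}=\nabla^\perp\psi\cdot\nabla f,\qquad
\cC(U)=\Big\{f\in C_c^\infty(U):\int_Uf=0\Big\}.
\]
If $U$ is open and connected, $\cC(U)$ consists of the divergences of the fields in $C_c^\infty(U;\R^2)$. Finally, $H^{-1}$ denotes the dual of $H_0^1(\Om)$.

\subsection{Control problem}
Our main result is the following.

\begin{theorem}[Simultaneous approximate controllability]\label{thm:main}
There exist $g_1,g_2\in C_c^\infty(\Gamma_0)$, depending only on $\Om,\Gamma_0,\alpha,\nu,\beta$, with the following property. Let $m\geq0$ and $\xi\in\{0,1\}$. Let $\theta_0\in L^2(\Om)$ if $\xi=0$, and $\theta_0\in H^{m+1}(\Om)$ if $\xi=1$. For all $T,\eta>0$, $\bu_0,\bu_1\in\Wb_m$ and $\Phi\in\SDiff$, there are $a_1,a_2\in C_c^\infty(0,T)$ such that the solution of \eqref{eq:state}, \eqref{eq:two} exists on $[0,T]$, with $\bu\in C([0,T];H^{m+3}(\Om))$, and
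\[
\|\bu(T)-\bu_1\|_{H^{m+3}(\Om)}+\|X(T)-\Phi\|_{C^{m+1}(\Ob)}<\eta .
\]
For some finite $k$, every pair in $C_c^\infty(\Gamma_0)^2$ sufficiently close to $(g_1,g_2)$ in $C^k(\Gamma)^2$ has the same property.
\end{theorem}

We denote the mean of $\theta_0$ by $\langle\theta_0\rangle$.

\begin{corollary}\label{cor:mix}
Let $g_1,g_2,\xi,\theta_0,\bu_0,\bu_1,T,\eta$ be as in Theorem~\ref{thm:main}, with $m=0$.
\begin{itemize}
\item[(i)] There are $a_1,a_2\in C_c^\infty(0,T)$ such that
\[
\|\theta(T)-\langle\theta_0\rangle\|_{(H^1(\Om))'}+\|\bu(T)-\bu_1\|_{H^3(\Om)}<\eta .
\]
\item[(ii)] Let $\xi=0$, and let $\mathcal U=L^2(0,T;H^{5/2}(\Gamma))\cap H^1(0,T;H^{3/2}(\Gamma))$ be the control space of \cite{Kinra}. As $\gamma\downarrow0$ and $M\to\infty$,
\[
\inf_{\|g\|_{\mathcal U}\leq M,\ g(0)=0}\Big(\frac12\|\theta(T)\|_{(H^1(\Om))'}^2+\frac\gamma2\|g\|_{\mathcal U}^2\Big)\longrightarrow\frac12|\Om|\langle\theta_0\rangle^2 .
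\]
\item[(iii)] Let $\xi=1$. There are $a_1,a_2\in C^\infty([0,\infty))$ for which the solution exists for all $t\geq0$ and $\|\bu(j)-\bu_0\|_{H^3}+\|\theta(j)-\theta_0\|_{H^1}<\eta$ for every $j\in\mathbb N$.
\end{itemize}
\end{corollary}

The tolerance $\eta$ in Theorem~\ref{thm:main} cannot be removed.

\begin{proposition}\label{prop:exact}
Let $\xi=0$ and $\bu_0\in\Wb_m\setminus H^{m+4}(\Om)$. No solution of \eqref{eq:state} with $\bu\in L^\infty(0,T;H^{m+3}(\Om))$ satisfies $\bu(T)\in H^{m+4}(\Om)$, whatever the time $T$ and the traction on $\Gamma$.
\end{proposition}

\subsection{Auxiliary results}
Write $\bu=\nabla^\perp\psi$ with $\psi|_\Gamma=0$. On $\Gamma$ we have $\bu\cdot\tau=\partial_{\bn}\psi$ and $2\bn\cdot\Db(\bu)\tau=\curl\bu-2\kappa\,\bu\cdot\tau$. Thus $\psi$ is recovered from $q$ and $g$ by solving
\begin{equation}\label{eq:ell}
L\psi:=(1-\alpha\Delta)\Delta\psi=q\ \text{ in }\Om,\qquad
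\psi=0,\quad\mathcal B\psi:=\nu\Delta\psi+(\beta-2\nu\kappa)\partial_{\bn}\psi=g\ \text{ on }\Gamma .
\end{equation}

\begin{lemma}\label{lem:ell}
Problem \eqref{eq:ell} has a unique solution $\psi=Kq+\psi_g$, where $Kq$ corresponds to $g=0$ and $\psi_g$ to $q=0$. For every integer $k\geq-1$,
\begin{equation}\label{eq:ellest}
\|Kq\|_{H^{k+4}}\leq C\|q\|_{H^k},\qquad\|\psi_g\|_{H^{k+4}}\leq C\|g\|_{H^{k+3/2}(\Gamma)},\qquad\|Kq\|_{H^2}^2\leq C|\langle q,Kq\rangle| .
\end{equation}
\end{lemma}

\begin{proof}
For $\phi\in H^2\cap H_0^1$ and $\bv=\nabla^\perp\phi$, the weak form of \eqref{eq:ell} is
\[
(\bu,\bv)+2\alpha(\Db(\bu),\Db(\bv))+\frac{\alpha\beta}\nu\int_\Gamma\bu\cdot\bv
=-\langle q,\phi\rangle+\frac\alpha\nu\int_\Gamma g\,\partial_{\bn}\phi .
\]
The left side is coercive by Korn's inequality. This gives existence, uniqueness, an $H^2$ bound and the last estimate. The principal boundary operators are $\psi$ and $\Delta\psi$, so the problem is regular elliptic and smooth data give smooth solutions. The function $\omega=\Delta\psi$ solves $(1-\alpha\Delta)\omega=q$, with Dirichlet data determined by $g$ and $\partial_{\bn}\psi$. Starting from the $H^2$ bound and applying the Dirichlet estimates alternately to $\omega$ and $\psi$ gives the other two estimates.
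\end{proof}

We shall use the following standard facts about divergence-free fields $\bu\in L^1(0,T;C^{m+1}(\Ob))$ tangent to $\Gamma$. Their flows depend continuously on $\bu$ in $C([0,T];C^{m+1})$. Composition with the flow or its inverse is bounded on $H^k$ for $0\leq k\leq m+1$, on $H_0^1$, and by duality on $H^{-1}$, with bounds depending only on the norm of $\bu$. Moreover, $\SDiff_m$ is a topological group, and $(f,X)\mapsto f\circ X^{-1}$ is continuous from $H^k\times\SDiff_m$ to $H^k$ for $0\leq k\leq m+1$. Since $H^{m+5/2}\hookrightarrow C^{m+1}$, these facts apply to $\bu\in L^1(0,T;H^{m+3})$. Smoothing the stream function shows that the flow of such a field lies in $\SDiff_m$.

\section{Well-posedness and fast controls}\label{sec:fast}

In this section we associate with the control system a Lie algebra of motions that can be performed in arbitrarily short time. Fix $m,\xi,\theta_0$ as in Theorem~\ref{thm:main}, and let $g_1,g_2\in C_c^\infty(\Gamma_0)$ be arbitrary for now. The state is
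\[
S=(q,X)\in\cZ:=H^m(\Om)\times\SDiff_m,
\]
and the scalar is always $\theta=\theta_0\circ X^{-1}$.

To cover two rescalings at once, we take $\lambda\in[0,1]^3$ and a smooth function $\psi^{\rm w}$ on $[0,\infty)\times\Ob$ vanishing on $\Gamma$, and consider
\begin{equation}\label{eq:lambda}
\left\{
\begin{aligned}
\partial_tq+\{\psi,q\}&=\mu\Delta\psi^{\rm w}+\lambda_2\mu(\Delta Kq-q)+\lambda_3\xi\partial_1\theta,\\
\partial_tX&=(\nabla^\perp\psi)\circ X,\qquad\psi=\lambda_1Kq+\psi^{\rm w}.
\end{aligned}
\right.
\end{equation}
Since $\Om$ is simply connected, the momentum equation is equivalent to \eqref{eq:q}. Hence \eqref{eq:state}, \eqref{eq:two} is the case $\lambda=(1,1,1)$, $\psi^{\rm w}=a_1\psi_{g_1}+a_2\psi_{g_2}$.

\begin{lemma}\label{lem:wp}
For every $S_0\in\cZ$, system \eqref{eq:lambda} has a unique maximal solution in $C([0,T_{\max});\cZ)$. The time $T_{\max}>0$ is lower semicontinuous in $(S_0,\lambda)$, and the solution is continuous in $(t,S_0,\lambda)$.
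\end{lemma}

\begin{proof}
Given $\tilde q\in L^\infty(0,t_0;H^m)$, define $\psi$, $\bu=\nabla^\perp\psi$, $X$ and $\theta$ from $\tilde q$. Solve the transport equation for $q$, with $\tilde q$ on its right side. This map preserves a ball of $L^\infty(0,t_0;H^m)$ if $t_0$ is small in terms of $\psi^{\rm w}$, $\|q(0)\|_{H^m}$ and, for $\xi=1$, $\|\theta(0)\|_{H^{m+1}}$.

For two inputs, put $d(t)=\|\tilde q_1-\tilde q_2\|_{H^{-1}}$. By \eqref{eq:ellest} with $k=-1$, we have $\|\bu_1-\bu_2\|_{L^\infty}\leq Cd$. The differences of the outputs are transported by $\bu_1$, with the additional sources $-(\bu_1-\bu_2)\cdot\nabla\theta_2$ and $-\diver(q_2(\bu_1-\bu_2))$. Therefore
\[
\xi\|(\theta_1-\theta_2)(t)\|_{L^2}\leq C\int_0^td,\qquad
\|(q_1-q_2)(t)\|_{H^{-1}}\leq C\int_0^t\big(d+\xi\|\theta_1-\theta_2\|_{L^2}\big).
\]
For small $t_0$ the map is a contraction for the $L^\infty(0,t_0;H^{-1})$ distance, for which the ball is complete. This gives local existence and uniqueness. Continuity in time follows from Duhamel's formula along the flow.

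Suppose that $(S_0^n,\lambda^n)\to(S_0,\lambda)$. The same estimates give $q^n\to q$ in $C([0,t_0];H^{-1})$, with a uniform bound in $H^m$. By interpolation, $Kq^n\to Kq$ in $C([0,t_0];H^{m+7/2})$. Hence the flows converge in $C^{m+1}$ and, for $\xi=1$, the scalars converge in $H^{m+1}$, uniformly in time. Duhamel's formula, with the term $-\lambda_2\mu q$ absorbed in an integrating factor, now gives $q^n\to q$ in $C([0,t_0];H^m)$. Finitely many such steps cover any compact subinterval of $[0,T_{\max})$.
\end{proof}

Write $S\reach S'$ if, for every neighbourhood $\mathcal N$ of $S'$ and every $t_0>0$, there are $t\in(0,t_0)$ and $a_1,a_2\in C_c^\infty(0,t)$ that steer $S$ into $\mathcal N$ at time $t$. The set $\{S':S\reach S'\}$ is closed. By Lemma~\ref{lem:wp}, the relation is reflexive and transitive.

A pair $\Theta=(\Phi,F)\in\SDiff_m\times C^{m+1}(\Ob)$ defines the diffeomorphism $(x,x_3)\mapsto(\Phi(x),x_3+F(x))$ of $\Ob\times\R$. It acts continuously on $\cZ$ by moving the graph of $q$:
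\[
\Theta(q,X)=\big((q+F)\circ\Phi^{-1},\ \Phi\circ X\big).
\]
We call $\Theta$ \emph{attainable} if $S\reach\Theta S$ for every $S\in\cZ$. Compositions and $C^{m+1}$ limits of attainable maps are attainable.

The generators are conveniently written with the dual numbers $\Ab=\R[\epsilon]/(\epsilon^2)$. We call $\psi$ the real part of $\psi+\epsilon f$, and set
\[
\fG:=\{w=\psi+\epsilon f:\ \psi,f\in C^\infty(\Ob),\ \psi|_\Gamma=0\}.
\]
This is a real Lie algebra for the $\Ab$-bilinear Poisson bracket
\[
\{\psi+\epsilon f,\phi+\epsilon h\}=\{\psi,\phi\}+\epsilon\big(\{\psi,h\}+\{f,\phi\}\big).
\]
The map $w\mapsto\nabla^\perp\psi\cdot\nabla+f\partial_{x_3}$ takes this bracket to the commutator of vector fields. Let $e^{tw}$ denote the flow of that field. Its action on $\cZ$ solves
\begin{equation}\label{eq:exp}
\partial_tq+\{\psi,q\}=f,\qquad\partial_tX=(\nabla^\perp\psi)\circ X .
\end{equation}
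The push-forward of a generator by a smooth $\Theta=(\Phi,F)$ is
\begin{equation}\label{eq:push}
\Theta_*(\phi+\epsilon h)=\big(\phi+\epsilon h+\epsilon\{\phi,F\}\big)\circ\Phi^{-1}.
\end{equation}
Define
\[
\fs:=\{w\in\fG:\ e^{tw}\text{ is attainable for every }t\in\R\}.
\]
Our goal is to choose $g_1,g_2$ so that $\fs=\fG$.

\begin{lemma}\label{lem:s}
The set $\fs$ is a Lie subalgebra of $\fG$, closed in $\fG$ for the norm $\|\psi\|_{C^{m+2}}+\|f\|_{C^{m+1}}$. It is invariant under $(e^{tw})_*$ for $w\in\fs$, and it contains
\begin{equation}\label{eq:wi}
w_i:=\psi_{g_i}+\epsilon\mu\Delta\psi_{g_i},\qquad i=1,2 .
\end{equation}
\end{lemma}

\begin{proof}
The Lie--Trotter formulas for sums and commutators of smooth vector fields converge in every $C^k$, so $\fs$ is a Lie algebra. It is closed by continuous dependence of flows. It is invariant because the flow of a push-forward is a conjugate of the original flow.

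Take $b\in C_c^\infty(0,1)$, let $a_i(t)=\delta^{-1}b(t/\delta)$, and let the other amplitude vanish. In the time $t/\delta$ we obtain \eqref{eq:lambda} with $\psi^{\rm w}=b\psi_{g_i}$ and $\lambda=(\delta,\delta,\delta)$. For $\lambda=0$ the solution is global, and its value at time $1$ is $e^{(\int b)w_i}S_0$. Let $\delta\to0$ and apply Lemma~\ref{lem:wp}.
\end{proof}

The next lemma uses the inertia of the fluid. A large patch of generalized vorticity is created, allowed to move the fluid for a short time, and then removed.

\begin{lemma}\label{lem:drift}
Let $U\subset\Om$ be open and suppose that $\epsilon\,\cC(U)\subset\fs$. Then $Kf+\epsilon\mu\Delta Kf\in\fs$ for every $f\in\cC(U)$.
\end{lemma}

\begin{proof}
By mollification and closedness,
\begin{equation}\label{eq:shift}
(q,X)\reach(q+h,X)\quad\text{if $h\in H^m$ has mean zero and compact support in $U$}.
\end{equation}
Let $P$ solve $\partial_sP+\{KP,P\}=0$, $P(0)=f$. By Lemma~\ref{lem:wp}, applied with $\xi=0$ and $m+3$ in place of $m$, there is $s_0>0$ such that $P\in C([0,s_0];H^{m+3})$ and the flow of $\nabla^\perp KP$ keeps $\operatorname{supp}f$ inside $U$ on $[0,s_0]$. Put
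\[
w(s)=KP(s)+\epsilon\mu\big(\Delta KP(s)-P(s)\big).
\]
This path is continuous in the norm of Lemma~\ref{lem:s}. Let $\Theta_s$ be its time-dependent flow. We claim that $\Theta_s$ is attainable for $0<s\leq s_0$.

Fix $S_0=(q_0,X_0)$, and let $(q,X)$ be the uncontrolled solution starting from $(q_0+f/\delta,X_0)$. Then $P_\delta(s)=\delta q(\delta s)$ and $X(\delta s)$ solve \eqref{eq:lambda} with $\psi^{\rm w}=0$, $\lambda=(1,\delta,\delta^2)$ and datum $(f+\delta q_0,X_0)$. By Lemma~\ref{lem:wp}, they exist on $[0,s_0]$ for small $\delta$, and $P_\delta\to P$ in $C([0,s_0];H^m)$. If $\xi=1$, the scalar stays bounded in $H^{m+1}$.

Let $Y_\delta$ be the flow of $\nabla^\perp KP_\delta$, and put $r_\delta(s)=q(\delta s)-\delta^{-1}f\circ Y_\delta(s)^{-1}$. Then
\[
\partial_sr_\delta+\{KP_\delta,r_\delta\}=\mu(\Delta KP_\delta-P_\delta)+\delta\xi\partial_1\theta,\qquad r_\delta(0)=q_0 .
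\]
Duhamel's formula and \eqref{eq:exp} give $(r_\delta(s),X(\delta s))\to\Theta_sS_0$ in $\cZ$. For small $\delta$, the function $f\circ Y_\delta(s)^{-1}$ has mean zero and compact support in $U$. By \eqref{eq:shift},
\[
S_0\reach(q_0+f/\delta,X_0)\qquad\text{and}\qquad(q(\delta s),X(\delta s))\reach(r_\delta(s),X(\delta s)).
\]
The free motion between these two steps lasts for the time $\delta s$ and depends continuously on its datum. Concatenating the three steps and letting $\delta\to0$ proves the claim.

For $t>0$ and large $n$, the attainable map $(\Theta_{t/n})^n$ is the time-$t$ flow of the periodic extension of $w|_{[0,t/n)}$. That extension converges uniformly to $w(0)$, so $e^{tw(0)}$ is attainable. Replacing $f$ by $-f$ gives negative times. Thus $w(0)\in\fs$, and it remains to add $\epsilon\mu f$.
\end{proof}

\section{Localization of the generalized vorticity}\label{sec:alg}

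We now give a condition on $w_1,w_2$ which implies the hypothesis of Lemma~\ref{lem:drift} on some disc. Let $\mathscr L_v$ be the Lie derivative along $\nabla^\perp v$, extended $\Ab$-bilinearly. On symmetric products of differentials it acts by
\begin{equation}\label{eq:Lie}
\mathscr L_v(dv'\,dv'')=d\{v,v'\}\,dv''+dv'\,d\{v,v''\}.
\end{equation}
We use the theorem of Formanek and Razmyslov \cite{Formanek,Raz73} on central polynomials: there is a multilinear noncommutative polynomial with real coefficients whose values on real $3\times3$ matrices are scalar matrices, not all zero.

\begin{lemma}[Multiplier identity]\label{lem:c}
There are an integer $N$ and an $N$-linear differential operator $c(v_1,\dots,v_N)$ on functions in the plane with the following properties.
\begin{itemize}
\item[(i)] It is a linear combination, with real constant coefficients, of products $\prod_j\partial^{\sigma_j}v_j$ with $1\leq|\sigma_j|\leq3$ and $\sum_j|\sigma_j|=2N$. It commutes with changes of variables of Jacobian $1$.
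\item[(ii)] Let $\mathfrak g$ be a real Lie algebra of smooth $\Ab$-valued functions. The real span of $\{dv\,dv':v,v'\in\mathfrak g\}$ is stable under multiplication by $c(v_1,\dots,v_N)$ whenever all $v_j\in\mathfrak g$.
\item[(iii)] At any point, the $1$-jets of $c(v_1,\dots,v_N)$, as the $v_j$ range over real smooth functions, span $\R\oplus\R^2$.
\end{itemize}
\end{lemma}

\begin{proof}
We denote the coordinates by $(x,y)$.

\medskip\noindent\textbf{Step 1: An operator of order zero.}
On symmetric covariant $2$-tensors $\Sigma$, set
\[
Q(v_1,\dots,v_7)=\sum_{\pi\in\mathfrak S_7}\operatorname{sgn}(\pi)\,\mathscr L_{v_{\pi(1)}}\cdots\mathscr L_{v_{\pi(7)}} .
\]
Each term of $\mathscr L_v\Sigma$ contains two derivatives, at least one of which falls on $v$. Hence the components of $Q\Sigma$ are linear combinations of the expressions
\[
\det(\partial^{\sigma_j}v_i)_{i,j\leq7}\ \partial^{\sigma}\Sigma_{kl},\qquad|\sigma_j|\geq1,\qquad|\sigma|+\sum_j|\sigma_j|=14 .
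\]
The determinant vanishes unless the $\sigma_j$ are distinct. In that case $\sum_j|\sigma_j|\geq2\cdot1+3\cdot2+2\cdot3=14$, which forces $\sigma=0$ and $|\sigma_j|\leq3$. Thus $Q$ is multiplication by a $3\times3$ matrix depending on derivatives of the $v_i$ of orders $1$ to $3$.

\medskip\noindent\textbf{Step 2: One entry of $Q$.}
Take $(v_1,\dots,v_7)=(x,\,y,\,x^2/2,\,xy,\,y^2/2,\,xy^2/2,\,y^3/6)$. Let $\vartheta_1,\dots,\vartheta_7$ be generators of an exterior algebra, commuting with functions and tensors. Put $\Psi=\sum\vartheta_iv_i$ and $D=\sum\vartheta_i\mathscr L_{v_i}$. Then $D^7=\vartheta_1\cdots\vartheta_7\,Q$, and $D$ is an odd derivation commuting with $d$. In this step only, write
\[
(p,q,a,b,c,t,u)=(\Psi_x,\Psi_y,\Psi_{xx},\Psi_{xy},\Psi_{yy},\Psi_{xyy},\Psi_{yyy}).
\]
These seven quantities anticommute, and they equal $\vartheta_1,\dots,\vartheta_7$ at the origin. On functions, $D=p\partial_y-q\partial_x$. Therefore
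\[
Dp=pb-qa,\quad Dq=pc-qb,\quad Db=pt,\quad Dc=pu-qt,\quad Da=Dt=Du=0 .
\]
Starting from $Dx=-q$, we find
\begin{align*}
D^2x&=qb-pc,&\partial_yD^2x&=qt-pu-2bc,\\
D^3x&=qac-2pbc,&\partial_yD^3x&=qau+2pct-2pbu,\\
D^4x&=3qabc+pq(au-2bt),&\partial_yD^4x&=4qabu-3qact-pacu+2pbct,\\
D^5x&=3pq(abu-act),&\partial_yD^5x&=3(pabcu-qabct+2pqatu),
\end{align*}
and $D^6x=0$. Since $D^2$ is an even derivation, $D^6(dx^2)=6\,d(D^2x)\,d(D^4x)$. It follows that
\[
D^7(dx^2)=6\big[d(D^3x)\,d(D^4x)+d(D^2x)\,d(D^5x)\big].
\]
The coefficient of $dy^2$ is
\[
6\big[(2+8+6)+3(-1-1-4)\big]\,pqabctu=-12\,pqabctu .
\]
Thus the entry of $Q$ taking $dx^2$ to $dy^2$ equals $-12$ at the origin.

\medskip\noindent\textbf{Step 3: From matrices to scalars.}
Let $E$ be the span of the matrices $Q(v_1,\dots,v_7)(0)$ over all real $v_i$. It is invariant under conjugation by $SL_2(\R)$. For the diagonal subgroup, the matrix unit $dx^2\mapsto dy^2$ is the only one of its weight. By Step 2 it therefore belongs to $E$. Write it as $\Sigma_0\otimes\ell$, with $\ell$ a linear form on symmetric tensors.

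The product of its conjugates by $R,R'\in SL_2(\R)$ is $\langle R\ell,R'\Sigma_0\rangle\,R\Sigma_0\otimes R'\ell$. The representation on symmetric tensors is irreducible. Hence the scalar factor, which is analytic in $(R,R')$, is nonzero on a dense set, and the operators $R\Sigma_0\otimes R'\ell$ span all matrices. So products of two elements of $E$ span all $3\times3$ matrices.

In a multilinear central polynomial, substitute for each variable a product of two copies of $Q$ with new arguments. The result has the form $c(v_1,\dots,v_N)\,\mathrm{Id}$ with $c\not\equiv0$. By multilinearity this identity also holds for $\Ab$-valued arguments. Property (i) follows from Step 1 and the naturality of Lie derivatives. Property (ii) follows from \eqref{eq:Lie}, because $c\,\mathrm{Id}$ is a polynomial in the $\mathscr L_{v_j}$.

The span in (iii) is an $SL_2(\R)$-invariant subspace not contained in $0\oplus\R^2$. It is therefore $\R\oplus0$ or the whole space. In the first case, translation invariance makes every $c(v_1,\dots,v_N)$ constant. It then vanishes for compactly supported arguments, which contradicts $c\not\equiv0$.
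\end{proof}

A \emph{multiplier} is an expression $c(v_1,\dots,v_N)$ in which the $v_j$ are real Lie polynomials in two letters. It can be evaluated on any pair of smooth $\Ab$-valued functions.

\begin{definition}\label{def:sep}
A pair of smooth $\Ab$-valued functions on $\Ob$, or on a closed half-plane, with real parts $\psi_1,\psi_2$, is \emph{separating} at an interior point $x_0$ if $\{\psi_1,\psi_2\}(x_0)\neq0$ and some finite list of multipliers, with value $\bc=\bA+\epsilon\bB$ on the pair, satisfies:
\begin{itemize}
\item[(a)] the vectors $\partial_1\bA(x_0)$, $\partial_2\bA(x_0)$, $\bB(x_0)$ are linearly independent;
\item[(b)] $\bA(x)\neq\bA(x_0)$ for every $x\neq x_0$.
\end{itemize}
\end{definition}

Conditions (a) and (b) are a version, for dual numbers, of the hypotheses of Nachbin's density theorem \cite{Nachbin}.

\begin{lemma}[Localization]\label{lem:loc}
If the pair \eqref{eq:wi} is separating at $x_0\in\Om$, then $\epsilon\,\cC(U)\subset\fs$ for some disc $U\ni x_0$.
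\end{lemma}

\begin{proof}
Let $\mathfrak g\subset\fs$ be the Lie algebra generated by $w_1,w_2$. Let $\mathcal M$ be the closure in $C^\infty(\Ob)$ of the real span of the tensors $dv\,dv'$, $v,v'\in\mathfrak g$. By Lemma~\ref{lem:c}(ii), $\mathcal M$ is stable under multiplication by
\[
H(\bc):=H(\bA)+\epsilon\,\nabla H(\bA)\cdot\bB
\]
for every real polynomial $H$. By approximation, the same holds for every smooth $H$.

By (a), the map $(x,s)\mapsto\bA(x)+s\bB(x)$ is an embedding near $(x_0,0)$. It has a smooth local left inverse $(\pi,\varsigma)$, with values in $\R^2\times\R$, on a neighbourhood $O$ of $\bA(x_0)$. By (b) and compactness, we may shrink $O$ so that
\[
(\pi,\varsigma)\big(\bA(x)+s\bB(x)\big)=(x,s)
\]
for every $x\in\Ob$ with $\bA(x)\in O$ and all small $s$. Choose $\chi\in C_c^\infty(O)$ equal to $1$ near $\bA(x_0)$. Choose a disc $U\ni x_0$ in $\Om$ on which $\chi(\bA)=1$ and $\{\psi_1,\psi_2\}\neq0$. For $\varphi\in C_c^\infty(U)$, the function $H=\chi\,\varsigma\,(\varphi\circ\pi)$ satisfies $H(\bc)=\epsilon\varphi$ on $\Ob$. Consequently $\epsilon\varphi\,(d\psi_i)^2\in\mathcal M$ for $i=1,2$.

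Let $J$ be the rotation by $\pi/2$. For $w\in\mathfrak g$, the continuous linear map $\Sigma\mapsto\diver(J\Sigma J^{\mathsf T}\nabla w)$ sends $dv\,dv'$ to
\[
\tfrac12\big(\{v,\{v',w\}\}+\{v',\{v,w\}\}\big).
\]
It therefore maps $\mathcal M$ into $\fs$. Taking $\Sigma=\epsilon\varphi\,(d\psi_i)^2$ and $w=w_{3-i}$, we obtain
\[
\epsilon\diver\big(\varphi\{\psi_1,\psi_2\}\nabla^\perp\psi_i\big)\in\fs,\qquad i=1,2 .
\]
The fields $\{\psi_1,\psi_2\}\nabla^\perp\psi_i$ form a frame on $U$. Hence $\epsilon\diver V\in\fs$ for every $V\in C_c^\infty(U;\R^2)$.
\end{proof}

\section{Construction of the two tractions}\label{sec:prof}

At small scales near the wall, the lifting $\psi_g$ resembles a biharmonic function on the half-plane $\Hb=\{z=(x,y):y\geq0\}$. We first find a separating pair in that model and then transfer it to $\Om$. For a harmonic function $h$ on $\R^2$, the function $yh$ is biharmonic, and we put
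\[
W[h]:=yh+\epsilon\Delta(yh)=yh+2\epsilon\,\partial_yh,\qquad z_0:=(0,1).
\]
Let $\mathcal S$ be the space of functions
\[
h(x,y)=\operatorname{Re}\int_0^\infty e^{ik(x+iy)}\hat h(k)\,dk,\qquad\hat h\in C_c^\infty((0,\infty);\mathbb C).
\]
They are harmonic on $\R^2$, and they decay rapidly on $\Hb$ together with all their derivatives. Their finite jets at two distinct points can be prescribed arbitrarily among harmonic jets. Indeed, for distinct $z,z'\in\mathbb C$, the functions $k^je^{ikz}$, $k^je^{ikz'}$, $j\geq0$, are linearly independent on $(0,\infty)$.

\begin{lemma}\label{lem:model}
There are $h_1,h_2\in\mathcal S$ such that $(W[h_1],W[h_2])$ is separating on $\Hb$ at $z_0$, for a list of multipliers with $\bA(z_0)\neq0$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Harmonic polynomials.}
Let $\mathfrak p$ be the real Lie algebra generated by the $W[h]$ with $h$ a harmonic polynomial. It contains $W[x]=xy$, and $\{xy,x^iy^j\}=(j-i)x^iy^j$. Hence $\mathfrak p$ contains the homogeneous components of its elements for the weight $j-i$, where $\epsilon$ has weight zero.

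The component of weight $1-n$ of $W[\operatorname{Re}(x+iy)^n]$ is $x^ny$. The component of weight $1$ of $W[x^2-y^2]=x^2y-y^3-4\epsilon y$ is $-4\epsilon y$. Also $W[y]=y^2+2\epsilon$, and
\[
\{x^{i+1}y^j,W[y]\}=2(i+1)x^iy^{j+1},\qquad\{x^{i+1}y^j,\epsilon y\}=(i+1)\epsilon x^iy^j .
\]
It follows that $\mathfrak p\supset y\,\Ab[x,y]$. In particular, $\mathfrak p$ realizes every $\Ab$-valued $4$-jet at $z_0$.

\medskip\noindent\textbf{Step 2: Two generators.}
Put $E_k=e^{-ky}\sin kx$. By the Vandermonde determinant, the span of $E_k$ and $\partial_xE_k$, $1\leq k\leq n$, realizes every harmonic $(n-1)$-jet at $z_0$. We have $W[1]=y$ and $\{y,W[h]\}=-W[\partial_xh]$. Only finitely many brackets are needed to span the $4$-jets in Step 1. We may therefore fix $n$ so that the Lie algebra generated by $y,W[E_1],\dots,W[E_n]$ realizes every $\Ab$-valued $4$-jet at $z_0$.

For $t\in\R^3$, consider the pair
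\begin{equation}\label{eq:pair}
(W[1],W[h^t]),\qquad h^t=\sum_{k=1}^nE_k+\sum_{l=1}^3t_lE_{n+l}.
\end{equation}
Bracketing twice with $y$ acts as $\partial_x^2$, which has the eigenvalue $-k^2$ on $W[E_k]$. Lagrange interpolation gives Lie polynomials $\Pi_1,\dots,\Pi_{n+3}$ in two letters whose values on \eqref{eq:pair} are
\[
\Pi_k=W[E_k]\quad(k\leq n),\qquad\Pi_{n+l}=t_lW[E_{n+l}]\quad(l=1,2,3).
\]
Thus every $4$-jet at $z_0$ is realized by a Lie polynomial whose value on \eqref{eq:pair} is independent of $t$.

The $1$-jet of $c$ depends only on the $4$-jets of its arguments. Moreover, multiplying one argument by $\epsilon$ multiplies $c$ by $\epsilon$. By Lemma~\ref{lem:c}(iii), we can choose four multipliers for which the vectors $\bA,\partial_x\bA,\partial_y\bA,\bB$ are linearly independent at $z_0$.

Since $\nabla(yE_{n+l})(z_0)\neq0$, the equation $\{yE_{n+l},v\}=f$ is locally solvable for every smooth $f$. The $3$-jet of this bracket at $z_0$ can thus be prescribed through the $4$-jet of $v$. We can therefore append three multipliers of the form $c(\{\Pi_{n+l},v_1\},v_2,\dots,v_N)$ whose real parts at $z_0$, on \eqref{eq:pair}, are $t_1,t_2,t_3$. Let $\bc=\bA+\epsilon\bB$ be the list of all seven, and let $\bA'$ consist of the last three components of $\bA$.

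At $t=0$, condition (a) holds and $\bA(z_0)\neq0$. Also $\{y,yh^0\}(z_0)=-\sum_{k\leq n}ke^{-k}\neq0$.

\medskip\noindent\textbf{Step 3: Decay and global separation.}
For $\mathbf h=(h_1,h_2)$, let $\bc_{\mathbf h}$ be the value of our list on $(W[h_1],W[h_2])$. There is $r$ such that the $1$-jet of $\bc_{\mathbf h}$ at a given point depends only on the $r$-jet of $\mathbf h$ there. Choose $\mathbf h^*\in\mathcal S^2$ with the same $r$-jet at $z_0$ as $(1,h^0)$. The three conditions at the end of Step 2 hold for $\mathbf h^*$ and for its small perturbations.

The map $\bA_{\mathbf h^*}$ is an immersion at $z_0$, is nonzero there, and tends to zero at infinity in $\Hb$. So there is a compact set $\mathcal K\subset\Hb\setminus\{z_0\}$ such that any map close to $\bA_{\mathbf h^*}$ in the uniform $C^1$ norm on $\Hb$ can violate (b) only at points of $\mathcal K$.

Consider $\Lambda(\mathbf h,z)=\bA'_{\mathbf h}(z_0)-\bA'_{\mathbf h}(z)\in\R^3$. For $z\in\mathcal K$, choose three elements of $\mathcal S^2$ with zero $r$-jet at $z$ and with the $r$-jets of $(0,E_{n+l})$, $l=1,2,3$, at $z_0$. The derivatives of $\Lambda$ at $(\mathbf h^*,z)$ in these directions form the standard basis of $\R^3$. By compactness, there is a finite-dimensional space $\mathcal E\subset\mathcal S^2$ such that $\Lambda$ is a submersion on a neighbourhood of $\{\mathbf h^*\}\times\mathcal K$ in $(\mathbf h^*+\mathcal E)\times\R^2$.

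The zero set of $\Lambda$ in this neighbourhood is empty or a manifold of dimension $\dim\mathcal E-1$. Its projection to $\mathbf h^*+\mathcal E$ has measure zero. Any $\mathbf h\in\mathbf h^*+\mathcal E$ outside this projection and close enough to $\mathbf h^*$ has the required properties.
\end{proof}

\begin{proposition}\label{prop:prof}
There exist $g_1,g_2\in C_c^\infty(\Gamma_0)$ for which the pair \eqref{eq:wi} is separating at some point of $\Om$. For some finite $k$, this persists under perturbations of $(g_1,g_2)$ that are small in $C^k(\Gamma)^2$.
\end{proposition}

\begin{proof}
The statement does not involve the direction $e_2$. After a rigid motion, we may assume that $0\in\Gamma_0$ and that $\Om$ is given near $0$ by $x_2>\varphi(x_1)$, with $\varphi(0)=\varphi'(0)=0$. The chart $z=(x,y)=(x_1,x_2-\varphi(x_1))$ has Jacobian $1$. Let $\chi$ be a cutoff supported in this chart, equal to $1$ near $0$, whose support meets $\Gamma$ only inside $\Gamma_0$. With $h_i$ from Lemma~\ref{lem:model} and $\Psi_i=yh_i$, define
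\[
\tilde\psi_i(z)=\delta^2\chi(z)\Psi_i(z/\delta),\qquad g_i:=\mathcal B\tilde\psi_i\in C_c^\infty(\Gamma_0).
\]
Then $\psi_{g_i}=\tilde\psi_i+r_i$, where $r_i=-KL\tilde\psi_i$.

In the chart, $L+\alpha\Delta_z^2$ is a fourth-order operator whose fourth-order coefficients are $O(|z|)$. Since $\Psi_i$ is biharmonic and rapidly decreasing,
\[
|\partial^\sigma L\tilde\psi_i|\leq C_\sigma\delta^{-1-|\sigma|}(1+|z|/\delta)^{-4}.
\]
By \eqref{eq:ellest}, $\|r_i\|_{H^k}\leq C\delta^{4-k}$ for integers $k\geq4$. The last estimate in \eqref{eq:ellest}, together with the inequalities of H\"older, Hardy and Sobolev, gives
\[
\|r_i\|_{H^2}^2\leq C\|yL\tilde\psi_i\|_{L^{4/3}}\|r_i/\operatorname{dist}(\cdot,\Gamma)\|_{L^4}\leq C\delta^{3/2}\|r_i\|_{H^2}.
\]
By interpolation, $\|r_i\|_{H^s}\leq C_s\delta^{7/2-s}$ for all real $s\geq2$. Using $H^{j+5/4}\hookrightarrow C^j$, we obtain
\begin{equation}\label{eq:rem}
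\delta^{j-2}\|r_i\|_{C^j(\Ob)}\leq C_j\delta^{1/4},\qquad j\geq1 .
\end{equation}

Put $w_i^\delta=\psi_{g_i}+\epsilon\delta^2\Delta\psi_{g_i}$. By \eqref{eq:rem} and the decay of $\Psi_i$, each derivative of positive order of
\[
z\longmapsto\delta^{-2}w_i^\delta(\delta z)-W[h_i](z)
\]
is $O(\delta^{1/4})$, uniformly on the dilated chart. Outside the support of $\chi$, we have $\delta^{|\sigma|-2}|\partial^\sigma w_i^\delta|=O(\delta^{1/4})$ for $|\sigma|\geq1$.

By Lemma~\ref{lem:c}(i), multipliers can be computed in the chart. Each is a sum of products of derivatives of positive order of the two generators, with total order twice the number of factors. Let $\bc^\delta$ be the value on $(w_1^\delta,w_2^\delta)$ of the list from Lemma~\ref{lem:model}. As $\delta\to0$, it follows that $\bc^\delta(\delta\,\cdot)-\bc_{\mathbf h}\to0$ in the uniform $C^1$ norm on the dilated chart, and that $\bc^\delta\to0$ uniformly on the rest of $\Ob$.

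The model map $\bA_{\mathbf h}$ is an immersion at $z_0$. Outside any neighbourhood of $z_0$ it stays a positive distance from $\bA_{\mathbf h}(z_0)\neq0$. The bracket of the real parts at $\delta z_0$ also converges to its nonzero model value. Hence $(w_1^\delta,w_2^\delta)$ is separating at the point with coordinates $\delta z_0$ when $\delta$ is small. Fix such a $\delta$.

The automorphism $\epsilon\mapsto\mu\delta^{-2}\epsilon$ of $\Ab$ takes $w_i^\delta$ to $w_i$. It leaves $\bA$ unchanged and multiplies $\bB$ by a nonzero constant, so \eqref{eq:wi} is separating. Finally, on the compact set $\Ob$, Definition~\ref{def:sep} is stable under $C^1$-small changes of $\bc,\psi_1,\psi_2$. By \eqref{eq:ellest}, these depend continuously on $(g_1,g_2)\in C^k(\Gamma)^2$ for some finite $k$.
\end{proof}

\section{Approximate controllability of system \eqref{eq:state}}\label{sec:proof}

We now spread the localized directions of Lemma~\ref{lem:loc} through the domain and up to the wall, and then deduce the results of Section~\ref{sec:form}.

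\begin{proposition}[Saturation]\label{prop:sat}
If $g_1,g_2\in C_c^\infty(\Gamma_0)$ and the pair \eqref{eq:wi} is separating at some point of $\Om$, then $\fs=\fG$.
\end{proposition}

\begin{proof}
\textbf{Step 1: The interior.}
Let $U$ be the disc of Lemma~\ref{lem:loc}. By Lemma~\ref{lem:drift}, each $Kf$ with $f\in\cC(U)$ is the real part of an element of $\fs$. We claim that the gradients of these functions span $\R^2$ at every $x\in\Om$.

Suppose that $e\cdot\nabla Kf(x)=0$ for all $f\in\cC(U)$. The functional $f\mapsto e\cdot\nabla Kf(x)$ is bounded on $L^2(\Om)$, so it is represented by some $G\in L^2(\Om)$, which is constant on $U$. Testing with $f=L\phi$, $\phi\in C_c^\infty(\Om)$, gives $LG=-e\cdot\nabla\delta_x$. Thus $G$ is real analytic on the connected set $\Om\setminus\{x\}$, and hence constant there. Then $LG=0$, and so $e=0$.

The group generated by the flows of the fields $\nabla^\perp Kf$ therefore has open orbits in $\Om$, and is transitive on $\Om$. By Lemma~\ref{lem:s} and \eqref{eq:push}, $\epsilon\,\cC(\Phi(U))\subset\fs$ for every $\Phi$ in this group. Write an element of $\cC(\Om)$ as the divergence of a compactly supported field, and split that field by a partition of unity subordinate to the sets $\Phi(U)$. This gives $\epsilon\,\cC(\Om)\subset\fs$.

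Apply Lemma~\ref{lem:drift} again, now with $U=\Om$. By closedness,
\begin{equation}\label{eq:flat}
Kf+\epsilon\mu\Delta Kf\in\fs\quad\text{if $f\in C^\infty(\Ob)$ has mean zero and vanishes to infinite order on $\Gamma$}.
\end{equation}
Taking $f=L\phi$ with $\phi\in C_c^\infty(\Om)$, and noting that $\Delta\phi\in\cC(\Om)$, we obtain
\begin{equation}\label{eq:int}
C_c^\infty(\Om)+\epsilon\,\cC(\Om)\subset\fs .
\end{equation}

\medskip\noindent\textbf{Step 2: Slip velocities.}
Near $\Gamma$ we use the arc length $s$, increasing along $\tau$, and the distance $\rho$ to $\Gamma$. Primes denote derivatives in $s$. For $a,b\in C^\infty(\Gamma)$, $i\geq1$ and $j\geq0$,
\begin{equation}\label{eq:br}
\{\rho^ib,\rho^ja\}=\rho^{i+j-1}(jb'a-iba')+O(\rho^{i+j}).
\end{equation}
For fixed $i,j$, the functions $jb'a-iba'$ span $C^\infty(\Gamma)$. Indeed, $b=1$ gives all functions of mean zero, and the integral $(i+j)\int_\Gamma b'a$ can be made nonzero.

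Given $b\in C^\infty(\Gamma)$, prescribe on $\Gamma$ the four Cauchy data
\[
\psi=0,\qquad\partial_\rho\psi=b,\qquad\mathcal B\psi=0,\qquad\alpha\,\partial_{\bn}\Delta\psi=\partial_{\bn}\psi .
\]
The equation $L\psi=0$ determines all higher normal derivatives. By Borel's lemma, there is $\psi\in C^\infty(\Ob)$ with these data such that $L\psi$ vanishes to infinite order on $\Gamma$. The fourth condition gives $\int_\Om L\psi=0$. Since $\psi=KL\psi$, \eqref{eq:flat} shows that
\[
v[b]:=\psi+\epsilon\mu\Delta\psi\in\fs,\qquad\psi=\rho b+O(\rho^2).
\]

\medskip\noindent\textbf{Step 3: The next order at the wall.}
Put $\fG_1=\fG$, and call $\partial_\rho\psi|_\Gamma$ the leading coefficient of order $1$ of $\psi+\epsilon f$. For $j\geq2$, let $\fG_j$ consist of the elements with
\[
\psi=\rho^ja+O(\rho^{j+1}),\qquad f=\rho^{j-2}e+O(\rho^{j-1}),\qquad a,e\in C^\infty(\Gamma),
\]
and call $(a,e)$ the leading coefficient of order $j$. For every $j\geq1$, the leading coefficient vanishes exactly on $\fG_{j+1}$.

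Let $V$ be the space of leading coefficients of $\fs\cap\fG_2$. We claim that $V=C^\infty(\Gamma)^2$. For $b=\partial_\rho\psi_{g_1}|_\Gamma$, the real part $\phi$ of $w_1-v[b]$ satisfies $\phi=\partial_{\bn}\phi=0$ and $\nu\Delta\phi=g_1$ on $\Gamma$. Hence $(g_1,2\mu g_1)\in V$. The function $g_1$ is nonzero by Definition~\ref{def:sep} and vanishes outside $\Gamma_0$, so it is not constant.

The flow of the real part of $v[1]$ translates $\Gamma$ at unit speed. As it preserves area, it also preserves $\rho$ up to $O(\rho^2)$. By \eqref{eq:push}, $V$ is invariant under translations in $s$. By \eqref{eq:br}, bracketing with $v[b]$ shows that $V$ is also invariant under
\[
T_b(a,e)=(2b'a-ba',\,-be').
\]
Direct expansion gives
\[
\big(T_{b_1}T_{b_2}-T_{b_1b_2}T_1+T_{b_1b_2'}\big)(a,e)=(6b_1'b_2'a,\,0).
\]
Every smooth function supported in a short arc has the form $b_1'b_2'$. Thus $(\varphi g_1,0)\in V$ for all $\varphi\in C^\infty(\Gamma)$. Translations and a partition of unity give $C^\infty(\Gamma)\times\{0\}\subset V$. It follows that $(0,g_1)\in V$, and then $(0,bg_1')\in V$ for all $b$. Since $g_1'\not\equiv0$, translations prove the claim.

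\medskip\noindent\textbf{Step 4: All orders.}
Let $\fs'\subset\fs$ be the span of the brackets of elements of $\fs$. We show that $\fs'\cap\fG_j$ realizes every leading coefficient of order $j$, using the spanning property noted after \eqref{eq:br}. For $j=1$ use the brackets $\{v[b],v[a]\}$, and for $j=2$ use the spaces $T_bV$. Suppose that the assertion holds for some $j\geq2$. Bracket an element of $\fs\cap\fG_2$ with leading coefficient $(b,0)$ and an element of $\fs\cap\fG_j$ with leading coefficient $(a,e)$. The result lies in $\fG_{j+1}$ and has leading coefficient
\[
\big(jb'a-2ba',\ (j-2)b'e-2be'\big).
\]
These pairs span $C^\infty(\Gamma)^2$, which completes the induction.

Now let $w=\psi+\epsilon f\in\fG$. The $\epsilon$-part of $v[1]$ has integral $-\mu|\Gamma|\neq0$, so after subtracting a multiple of $v[1]$ we may assume that $\int_\Om f=0$. The $\epsilon$-part of every element of $\fs'$ has integral zero, because $\int_\Om\{\phi,h\}=0$ whenever $\phi|_\Gamma=0$. After subtracting such an element, we may also assume that $w\in\fG_{m+4}$. Cut $w$ off near $\Gamma$ and correct the mean of $f$ by a multiple of a fixed bump function. This approximates $w$, in the norm of Lemma~\ref{lem:s}, by elements of the left side of \eqref{eq:int}. Hence $w\in\fs$.
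\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $g_1,g_2$ from Proposition~\ref{prop:prof}, or a small perturbation of them. They do not depend on $m$, $\xi$, $T$ or the data. By Proposition~\ref{prop:sat}, $\fs=\fG$.

The group of orientation-preserving diffeomorphisms of a closed disc is connected \cite{Smale}. By Moser's theorem for manifolds with boundary \cite{Moser,Banyaga}, every $\Phi\in\SDiff$ is therefore joined to the identity by a smooth path in $\SDiff$. This path is the flow of $\nabla^\perp\psi(t)$ for a smooth $\psi$ vanishing on $\Gamma$. Approximating $\psi$ by functions that are piecewise constant in time shows that $(\Phi,0)$ is attainable. So is $(\mathrm{id},F)=e^{\epsilon F}$ for every smooth $F$. By density, $S\reach S'$ for all $S,S'\in\cZ$.

It remains to arrive at the prescribed time. Let $\mathcal N$ be a neighbourhood of $S'$. By Lemma~\ref{lem:wp}, there are $t_*>0$ and a neighbourhood $\mathcal N'$ of $S'$ such that uncontrolled solutions starting in $\mathcal N'$ exist and stay in $\mathcal N$ on $[0,t_*]$. Steer the state into $\mathcal N'$ in less than the remaining time. Let it evolve freely for the time $t_*$, or until $T$ if that comes first, and repeat. After at most $1+T/t_*$ rounds we reach time $T$. We have proved that
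\begin{equation}\label{eq:final}
\text{every $S\in\cZ$ can be steered into every nonempty open subset of $\cZ$ at time $T$}
\end{equation}
by amplitudes in $C_c^\infty(0,T)$.

Apply this with $S=(\curl\Upsilon_\alpha(\bu_0),\mathrm{id})$ and a small neighbourhood of $(\curl\Upsilon_\alpha(\bu_1),\Phi)$. The traction vanishes at time $T$, so
\[
\bu(T)-\bu_1=\nabla^\perp K\big(q(T)-\curl\Upsilon_\alpha(\bu_1)\big).
\]
Estimate \eqref{eq:ellest} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
Katok \cite{Katok} constructed a smooth area-preserving diffeomorphism of the closed disc that is Bernoulli, and hence mixing. Its square preserves orientation, and by \cite{Moser,Banyaga} it is conjugate to a mixing $\Phi\in\SDiff$. Then $\theta_0\circ\Phi^{-n}\to\langle\theta_0\rangle$ weakly in $L^2(\Om)$, and so strongly in $(H^1(\Om))'$. Part (i) follows from \eqref{eq:flow} and Theorem~\ref{thm:main} with the target $\Phi^n$.

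For (ii), conservation of the mean gives
\[
\|\theta(T)\|_{(H^1)'}^2=|\Om|\langle\theta_0\rangle^2+\|\theta(T)-\langle\theta_0\rangle\|_{(H^1)'}^2 .
\]
This proves the lower bound. A control from (i) is admissible for all large $M$, and its penalty tends to zero with $\gamma$, which proves the upper bound.

For (iii), apply \eqref{eq:final} on each interval $[j,j+1]$, with a fixed small neighbourhood of the initial state as the target.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Integrating \eqref{eq:q} along the flow gives
\[
q(T)\circ X(T)=e^{-\mu T}q(0)+\mu\int_0^Te^{-\mu(T-t)}\big(\curl\bu(t)\big)\circ X(t)\,dt .
\]
The flow is bounded in $C^{m+1}$ and $\curl\bu\in L^\infty(0,T;H^{m+2})$, so the integral belongs to $H^{m+1}$. If $\bu(T)\in H^{m+4}$, then $q(0)\in H^{m+1}$. By Lemma~\ref{lem:ell}, $\bu_0=\nabla^\perp Kq(0)\in H^{m+4}$, a contradiction.
\end{proof}

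\section{Conclusion and future perspectives}

In a smooth simply connected vessel, two suitably chosen tangential tractions on a short arc approximately control both the motion of a second-grade fluid and the positions of its particles. The viscosity is essential. For $\nu=\xi=0$, equation \eqref{eq:q} conserves $\|q\|_{L^2}$ under any motion tangent to the wall, which rules out approximate controllability of the velocity in $H^3$.

The proof gives no estimate of the amplitudes or of their dependence on $\alpha$. In particular, Corollary~\ref{cor:mix}(iii) says nothing about the continuation of the active system under a prescribed traction. We also do not know whether a generic pair of profiles is sufficient, whether a single profile can suffice, or whether the theorem extends to multiply connected or three-dimensional vessels.

\end{document}
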